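# Joint Sensor and Actuator Designs for Steady-state LQG Control: Convexity up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discrete-time linear Gaussian process that is observed by sensors and steered by actuators, and a design that allocates resources to both. The steady-state LQG cost is convex in the sensor precisions and convex in the actuator strengths, but not jointly. Under the usual stabilizability and detectability assumptions, we prove that it lies within a universal constant factor of a convex function, whatever the plant and its dimension. Moreover, every periodic schedule of designs is matched, within a factor $1+O(\kappa^{-1/2})$, by its time average with precisions and strengths multiplied by a large $\kappa$. For convex resource constraints and concave returns, a cutting-plane method built on Riccati and Lyapunov equations attains a guarantee of the same order against the best periodic schedule. In particular, it is a constant-factor approximation algorithm. Conversely, for every fixed $\kappa$, a factor $1+\kappa^{-O(1)}$ is NP-hard to attain. Our constants are explicit but very large.

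## 1 Introduction

We study a linear process with state $x_t\in\mathbb R^n$, which is observed by $s$ sensors and steered by $d-s$ actuators:

$$x_{t+1}=Fx_t+\sum_{i=s+1}^{d}\sqrt{\mu_i(w_i)}\,B_iu_t^{(i)}+L\nu_{t+1},\tag{1}$$

$$y_t^{(i)}=\sqrt{\mu_i(w_i)}\,H_ix_t+v_t^{(i)}\qquad(i=1,\dots,s).\tag{2}$$

The noises $\nu$ and $v^{(i)}$ are independent standard Gaussian white noises. Device $i$ receives an amount $w_i\ge 0$ of resources, and $\mu_i(w_i)$ is the resulting *precision* of a sensor or *strength* of an actuator. The *design* $w$ is chosen in a set $\mathcal W\subset\mathbb R^d_+$. A controller then computes $u_t$ from the observations up to time $t$, so as to minimize the steady-state value of $\mathbb E(\|Kx_t\|^2+\|u_t\|^2)$. The minimum is the LQG cost $J(M(w),N(w))$, where

$$M(w)=\sum_{i\le s}\mu_i(w_i)H_i^TH_i,\qquad N(w)=\sum_{i>s}\mu_i(w_i)B_iB_i^T .$$

When the actuators are fixed, $J$ is a weighted $A$-criterion for the steady-state Kalman filter, plus a constant. The linear matrix inequality of Sagnol and Harman [15] then turns the choice of the sensors into a semidefinite program. By duality, the same holds for the actuators when the sensors are fixed. The two choices do not separate, however, because the value of a measurement depends on what the actuators can do with it. The function $J$ is not convex (Example 2.2). A design that is optimal in each half separately can be arbitrarily far from optimal (Example 2.3).

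Our main result (Theorem 3.5) shows that this failure of convexity is bounded by an absolute constant. It attaches to each design of finite cost a linear functional that plays the role of the sensitivity function of classical design theory. Under the standard assumptions of Section 2, the following consequences hold.

- The cost $J$ is within a universal factor of its convex envelope. Periodic switching between designs gains at most a universal factor over a constant design (Corollary 3.6).
- If precisions and strengths may be multiplied by $\kappa$, this factor becomes $1+O(\kappa^{-1/2})$. The comparison also holds for the state covariance in the Löwner ordering (Corollary 3.7).
- If $\mathcal W$ is convex and the $\mu_i$ are concave, a design with such a guarantee is found in $O(d^2\log d)$ cutting-plane steps (Theorem 4.1).
- A polynomial trade-off between $\kappa$ and the loss is unavoidable, unless P = NP (Theorem 4.3).

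The proof gives the constant $C=2\cdot10^5$ in Theorem 3.5, which we have not tried to optimize. The results therefore locate the complexity of the problem, but they do not yet give useful numerical bounds.

**Related Work** Chen [4] studies the joint design of one sensor and one actuator for the LQG cost. He derives a gradient flow, and proves that it has a unique local minimum for certain stable symmetric plants with small gains. Gradient and mixed-integer methods for co-design appear in [13, 19]. Li, de Oliveira and Skelton [10] obtain a convex joint problem in a different model, where the resources reduce the *noise* of the actuators. Tzoumas et al. [17] select sensors for fixed actuators, with a ratio that depends on the plant. Siami and Jadbabaie [16] sparsify sensors and actuators jointly, but their guarantee concerns open-loop Hankel singular values. We know of no earlier plant-independent guarantee for the joint closed-loop problem.

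Two ideas from analysis lie behind our result. For $F=\lambda I$ with $\lambda>1$, and in the limit $L,K\to0$, the cost is proportional to $\operatorname{trace}(M^{-1}N^{-1})$. This function is jointly convex by theorems of Lieb [11] and Ando [2]. For general dynamics, causality destroys this convexity. To recover it up to a constant, we cut a transfer function into levels by means of outer functions. This device comes from the interpolation theory of Hardy spaces (Jones [7], Bourgain [3], Kislyakov [9], and Pisier [12] in the matrix case). We prove the form of it that we need.

**Notation** We write $\preceq$ for the Löwner ordering, and $A^T$ for the transpose of a finite or infinite real matrix. We say that $(F,M)$ is detectable, or that $(F,N)$ is stabilizable, when this holds for a square root of $M$ or $N$.

## 2 The optimal design problem in a feedback context

We allow the design to vary in time. A *schedule* is a periodic sequence of matrices $M(t)=H(t)^TH(t)$ and $N(t)=B(t)B(t)^T$. It defines the plant

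$$x_{t+1}=Fx_t+B(t)u_t+L\nu_{t+1},\qquad y_t=H(t)x_t+v_t .$$

We denote its averages over a period by $\bar M$ and $\bar N$. A *controller* is a causal, finite-dimensional, periodic linear system from $y$ to $u$ that makes the closed loop exponentially stable. The *cost* of the schedule is the infimum, over all controllers, of the steady-state value of $\mathbb E(\|Kx_t\|^2+\|u_t\|^2)$ averaged over a period. It is $+\infty$ if there is no controller.

We make the following assumptions, of which A2 and A3 are needed only in Section 4.

- **A1.** The pair $(F,L)$ is stabilizable and the pair $(F,K)$ is detectable.
- **A2.** The set $\mathcal W$ is compact and convex, and contains a design of finite cost.
- **A3.** Each $\mu_i:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave, with $\mu_i(0)=0$.

We recall the LQG solution for a constant design [8, 20]. The cost $J(M,N)$ is nonincreasing in both arguments. It is finite if and only if $(F,M)$ is detectable and $(F,N)$ is stabilizable, and it is then attained by a time-invariant controller.

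Fix such a pair $M_0=H_0^TH_0$, $N_0=B_0B_0^T$, with $H_0$ and $B_0$ of size $n\times n$. Let $P$ be the stabilizing solution of

$$P+D^TWD=K^TK+F^TPF,\qquad W=I+B_0^TPB_0,\qquad D=W^{-1}B_0^TPF,\tag{3}$$

so that $F_c=F-B_0D$ is stable. Let $\Pi$ be the steady-state prediction covariance of the Kalman filter, and put $V=I+H_0\Pi H_0^T$ and $\Gamma=\Pi H_0^TV^{-1}$. With measurement noise $v^0$, the filter error $e_t$ and the innovation $\epsilon_t$ form the stationary solution of

$$\epsilon_t=H_0(Fe_{t-1}+L\nu_t)+v^0_t,\qquad e_t=Fe_{t-1}+L\nu_t-\Gamma\epsilon_t.\tag{4}$$

The innovation is white with covariance $V$, and $e_t$ is uncorrelated with $\epsilon_r$ for all $r\le t$. Finally,

$$J_0:=J(M_0,N_0)=\operatorname{trace}(L^TPL)+\mathbb E\|W^{1/2}De_t\|^2.\tag{5}$$

**Lemma 2.1.** *(i) If a schedule has finite cost, then $J(\kappa\bar M,\kappa\bar N)<\infty$ for all $\kappa>0$. (ii) For $\kappa\ge1$ we have $J(M,N)\le\kappa^2J(\kappa M,\kappa N)$.*

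*Proof.* (i) An eigenvector of $F$ in the kernel of $\bar M$ lies in the kernel of every $H(t)$. Its eigenvalue is therefore a mode of every closed loop, and must be stable. The argument for $\bar N$ is dual.

(ii) Take a controller for $(\kappa M,\kappa N)$, and multiply its input and its output by $\sqrt\kappa$. On the plant $(M,N)$ this gives the same loop, with the variance of the measurement noise and the control effort each multiplied by $\kappa$. ∎

**Example 2.2.** Let $x^{(1)}_{t+1}=\nu_{t+1}$, $\;x^{(2)}_{t+1}=x^{(1)}_t+\sqrt b\,u_t$, $\;y_t=\sqrt a\,x^{(1)}_t+v_t$ and $Kx=x^{(2)}$. Put $f(a)=a/(1+a)$. The estimate of $x^{(1)}_t$ has variance $f(a)$, and the best control saves the fraction $f(b)$ of it. Hence

$$J=1-f(a)f(b).\tag{6}$$

For an integer $\kappa\geq 1$, take $a=b=1$ once every $8\kappa^2$ steps, and $a=b=0$ otherwise. This schedule costs $1-1/(32\kappa^2)$. Its average multiplied by $\kappa$ costs at least $1-1/(64\kappa^2)$. So $J$ is not convex, and no fixed increase of the resources makes a constant design as good as every schedule.

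**Example 2.3.** Let a white disturbance travel along a delay line of five cells, and penalize the last cell. Sensors can read cells 2 and 4. Actuators can act on the content that leaves cells 1 and 3. Sensors and actuators each have a budget $b$, and $\mu_i(w)=w$.

The design that uses only sensor 4 and actuator 1 costs $1$. Changing the sensors alone, or the actuators alone, does not help, because each disturbance still passes all active actuators before it is seen. Yet sensor 2 and actuator 3 together cost $1-f(b)^2\le2/b$.

## 3 Approximate convexity

By Example 2.3, the gradient of $J$ cannot certify near-optimality. We construct a substitute for it through three propositions. The first is a lower bound from duality. The second splits a transfer function into levels, and the third truncates these levels causally. Proposition 3.4 is proved at the end of this section, and the other intermediate results in the Appendix.

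Fix a period $\tau$. An *operator* is a doubly infinite real block matrix $A=(A_{tr})$ with $A_{t+\tau,r+\tau}=A_{tr}$, whose symbol is rational without poles on the unit circle. The symbol $\hat A$ is the transfer matrix obtained by grouping $\tau$ consecutive steps. We set

$$\operatorname{Tr}A=\frac1\tau\sum_{t=1}^\tau\operatorname{trace}A_{tt}=\frac1{2\pi\tau}\int_0^{2\pi}\operatorname{trace}\hat A(e^{i\theta})\,d\theta,\qquad \|A\|_p^p=\operatorname{Tr}(A^TA)^{p/2},$$

and we write $\|A\|_\infty$ for the operator norm. These norms satisfy Hölder's inequality, and they do not change when $\tau$ is replaced by a multiple.

An operator is *anticausal* if $A_{tr}=0$ for $r<t$. It is *outer* if it is invertible, and both it and its inverse are upper triangular scalar matrices with positive diagonal entries.

**Lemma 3.1.** *(i) For every operator $Z\succeq0$ there are outer operators $\chi,\chi'$ with $\chi\chi^T=\chi'^T\chi'=(I+Z)^{-1}$. They can be taken time-invariant if $Z$ is. (ii) If $\psi$ is outer and $\|\psi\|_\infty\le1$, then $\|I-\psi\|_2^2\le-\operatorname{Tr}\log(\psi^T\psi)$.*

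We attach three time-invariant operators and one matrix to the design $(M_0,N_0)$. The operator $\mathcal E$ maps the noise $z=(\nu,v^0)$ to the error $e$ in (4). The others are

$$R=W^{1/2}D\mathcal E,\qquad(\mathcal D\xi)_t=\sum_{k\ge1}PF_c^{k}B_0W^{-1/2}\xi_{t-k},\qquad Y=\sum_{k\ge1}PF_c^kLL^T(F_c^k)^TP .$$

By (5), $J_0=\operatorname{trace}(L^TPL)+\|R\|_2^2$.

A schedule acts through the block diagonal operators $\mathcal H=\operatorname{diag}H(t)$ and $\mathcal B=\operatorname{diag}B(t)$. We put $\alpha=\mathcal B^T\mathcal D$ and $\beta=\mathcal E^T\mathcal H^T$, and for an operator $\Psi$ we define

$$\Delta(\Psi)=\begin{pmatrix}\Psi R-R&\Psi R\beta\\ \alpha\Psi R&\alpha\Psi R\beta\end{pmatrix}.\tag{7}$$

**Proposition 3.2.** *(i) We have $\|H_0\mathcal E\|_\infty\le2$, $\|B_0^T\mathcal D\|_\infty\le2$ and $\operatorname{trace}(YN_0)\le\operatorname{trace}(L^TPL)$.*

*(ii) For every anticausal $\Psi$, the cost of the schedule is at least*

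$$J_0-2\|\Delta(\Psi)\|_2^2-2\operatorname{trace}(Y\bar N).$$

The choice $\Psi=I$ is not good enough. The term $\|\alpha R\beta\|_2^2$ is bilinear in the sensors and the actuators, so no linear function of $(\bar M,\bar N)$ bounds it. We need a $\Psi$ that suppresses the frequencies and directions where $\alpha$ and $\beta$ are large, and this $\Psi$ has to be anticausal. The next statement prepares for this, independently of the schedule.

**Proposition 3.3.** *Suppose $R\ne0$. Put $\lambda_j=2^j\|R\|_2/\sqrt n$, and let $m\ge0$ satisfy $\lambda_{m+1}\ge\|R\|_\infty$. There are time-invariant anticausal operators $a_j,g_j$ and numbers $r_j\geq 0$, for $j=0,\dots,m$, such that, with $b_j=g_jR$,*

$$R=\sum_j\lambda_ja_jb_j,\qquad\sum_j\lambda_j^2r_j\le6\|R\|_2^2,$$

$$\|a_j\|_\infty\le2\sqrt2,\qquad\|b_j\|_\infty\le4\sqrt2,\qquad\|a_j\|_2^2\le2r_j,\qquad\|b_j\|_2^2\le8r_j .$$

Each level has two factors, so that it can be truncated once against the actuators and once against the sensors:

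**Proposition 3.4.** *Let $S=\sum_j\lambda_j^2\big(\|\alpha a_j\|_2^2+\|b_j\beta\|_2^2\big)$. There is an anticausal $\Psi$ with*

$$\|\Delta(\Psi)\|_2^2\le5000\,\|R\|_2\sqrt S+63\,S.$$

We can now state the main result. From here on, $C=2\cdot10^5$.

**Theorem 3.5.** *Assume A1, and let $J_0=J(M_0,N_0)<\infty$. There is a linear functional $\ell(M,N)$, nonnegative on pairs of positive semidefinite matrices, such that $\ell(M_0,N_0)\le J_0$ and every periodic schedule has cost at least*

$$J_0-C\sqrt{J_0\,\ell(\bar M,\bar N)} .\tag{8}$$

*Proof.* We define $\ell$, bound it at $(M_0,N_0)$, and then derive (8). If $R=0$, the sums over $j$ are empty and we take $\Psi=0$.

1. Let $G$ and $G'$ be the diagonal blocks of the time-invariant positive semidefinite operators
$$\sum_j\lambda_j^2\,\mathcal Eb_j^Tb_j\mathcal E^T\qquad\text{and}\qquad\sum_j\lambda_j^2\,\mathcal Da_ja_j^T\mathcal D^T.$$
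They do not depend on the schedule. Since $\mathcal H$ and $\mathcal B$ are block diagonal, $S=\operatorname{trace}(G\bar M+G'\bar N)$. We define
$$\ell(M,N)=\tfrac1{240}\operatorname{trace}\big(GM+(G'+Y)N\big).$$

2. For the constant schedule $(M_0,N_0)$, Proposition 3.2(i) gives $\|\alpha\|_\infty,\|\beta\|_\infty\le2$. By Proposition 3.3,
$$S\le4\sum_j\lambda_j^2(2r_j+8r_j)\le240\|R\|_2^2.$$
Together with $\operatorname{trace}(YN_0)\le\operatorname{trace}(L^TPL)$, this gives $\ell(M_0,N_0)\le J_0$.

3. Take any schedule and write $\ell=\ell(\bar M,\bar N)$, so that $S+\operatorname{trace}(Y\bar N)=240\ell$. If $\ell>J_0$, then (8) is nonpositive and there is nothing to prove. Otherwise $\ell\le\sqrt{J_0\ell}$. By Propositions 3.2(ii) and 3.4, and since $\|R\|_2^2\le J_0$, the cost is at least
$$J_0-10^4\sqrt{240\,J_0\ell}-126\cdot240\,\ell\ \ge\ J_0-C\sqrt{J_0\ell}.\qquad∎$$

For $\kappa>C^2$ we write $\theta_\kappa=(1-C/\sqrt\kappa)^{-1}$.

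**Corollary 3.6.** *Assume A1, and let $\kappa>C^2$.*

*(i) For every periodic schedule, $J(\kappa\bar M,\kappa\bar N)$ is at most $\theta_\kappa$ times the cost of the schedule.*

*(ii) For every convex combination $(\bar M,\bar N)=\sum_kp_k(M_k,N_k)$,*
$$J(\kappa\bar M,\kappa\bar N)\le\theta_\kappa\sum_kp_kJ(M_k,N_k).$$

*(iii) Both statements hold for $J(\bar M,\bar N)$, with $32C^4$ in place of $\theta_\kappa$. In particular, $J$ is within the factor $32C^4$ of its convex envelope.*

*Proof.* We may assume that the right-hand sides are finite. By Lemma 2.1(i) and monotonicity, Theorem 3.5 applies to $(M_0,N_0)=(\kappa\bar M,\kappa\bar N)$. Then $\ell(\bar M,\bar N)\le J_0/\kappa$, and (i) follows from (8). For (ii), apply (8) to each $(M_k,N_k)$ and use the concavity of the square root. For (iii), take $\kappa=4C^2$ and use Lemma 2.1(ii). ∎

Since $\theta_\kappa$ does not depend on $K$, we can compare whole covariance matrices. This covers criteria such as $D$- and $E$-optimality of the closed loop.

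**Corollary 3.7.** *Let $(F,L)$ be stabilizable. Suppose that a periodic schedule has a controller with average state covariance $X$ and average effort $U=\mathbb E\|u_t\|^2$. For all $\kappa>C^2$ and $\varepsilon>0$, the constant design $(\kappa\bar M,\kappa\bar N)$ has a time-invariant controller with state covariance $\preceq\theta_\kappa X+\varepsilon I$ and effort $\le\theta_\kappa U+\varepsilon$.*

*Proof.* By the Youla parametrization [20], the closed-loop maps of this constant design form a nonempty affine set. So the set of pairs $(X',U')$ that dominate an achievable pair is convex.

If $\theta_\kappa(X,U)$ were outside its closure, a functional $\operatorname{trace}(QX')+\gamma U'$ with $Q\succeq0$ and $\gamma\ge0$ would separate them strictly. After a small perturbation, $Q\succ0$ and $\gamma>0$. This contradicts Corollary 3.6(i) for $K^TK=Q/\gamma$. ∎

**Proof of Proposition 3.4** Put $p_j=\|\alpha a_j\|_2$ and $q_j=\|b_j\beta\|_2$. Lemma 3.1(i) provides outer contractions $\chi_j,\chi_j'$ with

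$$\chi_j\chi_j^T=(I+a_j^T\alpha^T\alpha a_j)^{-1},\qquad\chi_j'^T\chi_j'=(I+b_j\beta\beta^Tb_j^T)^{-1}.$$

Hence $\|\alpha a_j\chi_j\|_\infty\le1$ and $\|\chi_j'b_j\beta\|_\infty\le1$. Lemma 3.1(ii) and the inequality $\log(1+x)\le x$ give $\|I-\chi_j\|_2\le p_j$ and $\|I-\chi_j'\|_2\le q_j$. Therefore $\|I-\chi_j\chi_j'\|_2\le p_j+q_j$.

The operator $\Psi=\sum_j\lambda_ja_j\chi_j\chi_j'g_j$ is anticausal, and $\Delta(\Psi)=\sum_j\lambda_jX_j$ with

$$X_j=\begin{pmatrix}a_j(\chi_j\chi_j'-I)b_j&a_j\chi_j\chi_j'b_j\beta\\ \alpha a_j\chi_j\chi_j'b_j&\alpha a_j\chi_j\chi_j'b_j\beta\end{pmatrix}.$$

We bound the four blocks separately. In operator norm,

$$\|X_j\|_\infty\le32+2\sqrt2+4\sqrt2+1\le42.$$

In trace norm, Hölder's inequality gives

$$\|X_j\|_1\le2\sqrt2\,(p_j+q_j)\sqrt{8r_j}+\sqrt{2r_j}\,q_j+p_j\sqrt{8r_j}+p_jq_j\le11\sqrt{r_j}\,(p_j+q_j)+p_jq_j .$$

Now use $|\operatorname{Tr}X_j^TX_k|\le\|X_j\|_1\|X_k\|_\infty$ for $k\le j$, together with $\sum_{k<j}\lambda_k\le\lambda_j$. We obtain

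$$\|\Delta(\Psi)\|_2^2\le3\cdot42\sum_j\lambda_j^2\|X_j\|_1\le126\Big(11\sqrt{6}\,\|R\|_2\sqrt{2S}+\tfrac12S\Big),$$

where the last step is the Cauchy–Schwarz inequality. This implies the stated bound. ∎

## 4 Computing a design

Let $J^*$ be the infimum of the cost over all periodic sequences of designs $w(t)\in\mathbb R_+^d$ whose *average* lies in $\mathcal W$. In particular, $J^*$ is at most the cost of any design in $\mathcal W$.

It is convenient to use the precisions and strengths as variables:

$$\mathcal U=\{\zeta\in\mathbb R_+^d:\ \exists w\in\mathcal W,\ \zeta_i\le\mu_i(w_i)\text{ for all }i\}.$$

By A2 and A3, this set is compact and convex. We discard the devices that vanish on $\mathcal U$, and rescale the others so that $\max_{\mathcal U}\zeta_i=1$. Then $[0,1/d]^d\subset\mathcal U\subset[0,1]^d$. The matrices $M$ and $N$ are linear in $\zeta$, and we write $J(\zeta)$ and $\ell(\zeta)$ accordingly.

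We assume a *separation routine* for $\mathcal U$. Given $\zeta$, it returns either a suitable $w$ or a separating hyperplane. This is a semidefinite program when $\mathcal W$ and the $\mu_i$ are semidefinite representable, as in [15]. We count operations in exact real arithmetic, with the solution of a Riccati equation as a primitive.

**Theorem 4.1.** *Assume A1–A3, and let $\kappa>2C^2$. In $O(d^2\log d)$ iterations one can find $w\in\mathcal W$ such that*

$$J(\kappa M(w),\kappa N(w))\le\big(1-C\sqrt{2/\kappa}\big)^{-1}J^*.$$

*For $\kappa=8C^2$, this design satisfies $J(M(w),N(w))\le128\,C^4J^*$.*

*An iteration calls the separation routine once, and solves $O\big(\log\frac{2n}{1-\varrho}\big)$ Riccati and Lyapunov-type equations of order $O(n)$. Here $\varrho<1$ is the largest spectral radius of the Kalman error dynamics $(I-\Gamma H_0)F$ over precisions in $[\kappa/(4d),\kappa]^s$.*

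*Proof.* We run the central-cut ellipsoid method [6] from the ball of radius $\sqrt d$ around the origin. Let $\zeta$ be the current center. If $\zeta\notin\mathcal U$, or if some $\zeta_i<1/(4d)$, we cut with the violated constraint.

Otherwise we *test* $\zeta$. All devices are active, so $J(\kappa\zeta)<\infty$ by A2. We compute this cost and the functional $\ell$ of Theorem 3.5 at $\kappa\zeta$. We keep the half-space $\{\zeta':\ell(\zeta')\ge\ell(\zeta)\}$, or stop if $\ell$ vanishes on $\mathbb R^d$. The output is the design $w$ attached to the tested point with the least $J(\kappa\zeta)$.

1. Fix a competing sequence of designs, with cost $J'$. By concavity, its average precisions and strengths form a point $\zeta^*\in\mathcal U$. The cube $\mathcal T=\frac12\zeta^*+[\frac1{4d},\frac1{2d}]^d$ lies in $\mathcal U$, and survives every cut by a constraint.

2. Suppose that, at a tested point $\zeta$, some $\zeta'\in\mathcal T$ has $\ell(\zeta')\le\ell(\zeta)$. The coefficients of $\ell$ are nonnegative, so
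$$\ell(\zeta^*)\le2\ell(\zeta')\le2\ell(\zeta)\le2J(\kappa\zeta)/\kappa.$$
By (8), $J'\ge(1-C\sqrt{2/\kappa})\,J(\kappa\zeta)$.

3. Until this happens, the ellipsoid contains $\mathcal T$, whose volume is $(4d)^{-d}$. Its own volume starts below $(2\sqrt d)^d$ and shrinks by at least the factor $e^{-1/(2d+2)}$ at each step. So the event of point 2 occurs within $O(d^2\log d)$ steps. This bound does not depend on the competitor, which proves the first inequality. The second follows from Lemma 2.1(ii).

4. To compute $\ell$ we need the operators $a_j$ and $b_j$, but not the operator $\Psi$. By Section A.3, each level needs one spectral factorization of degree $O(n)$, that is, one Riccati equation. Its contributions to $G$ and $G'$ are integrals of rational functions of degree $O(n)$.

   It remains to count the levels. Let $\pi_1,\dots,\pi_n$ be the eigenvalues of $(I-\Gamma H_0)F$. In the delay variable $\sigma$, each entry of $\hat R$ is a polynomial of degree less than $n$ divided by $\prod_k(1-\pi_k\sigma)$. This space has the orthonormal Takenaka–Malmquist basis, whose $n$ elements have squared modulus at most $\frac{1+\varrho}{1-\varrho}$ on the unit circle. Hence $\|R\|_\infty^2\le\frac{2n}{1-\varrho}\|R\|_2^2$, and we may take $m=O(\log\frac{2n}{1-\varrho})$. ∎

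**Remark 4.2.** Theorem 4.1 also yields exact designs. Suppose that each $H_i$ is a row, each $B_i$ is a column, and at most $k$ sensors and $k'$ actuators may be selected. Relax the selection to weights in $[0,1]$, with $\mu_i(w)=w$.

There is an absolute constant $c$ such that, for $k\ge cn$, fractional weights of total at most $k$ can be rounded in polynomial time to at most $k$ vectors that retain half of $M(w)$ in the Löwner ordering [1]. The same applies to $N(w)$. By Lemma 2.1(ii), rounding multiplies the cost by at most 4. So joint selection has a constant-factor approximation when $k,k'\ge cn$. For general budgets, sensor selection alone has none unless P = NP [18].

The last result shows that the joint problem has no approximation scheme, even with additional resources.

**Theorem 4.3.** *There is $\gamma>0$ with the following property. For every fixed integer $\kappa\ge1$ and $\delta=\frac18(8\kappa^2)^{-\gamma}$, it is NP-hard to find $w\in\mathcal W$ with*

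$$J(\kappa M(w),\kappa N(w))\le(1+\delta)\min_{w'\in\mathcal W}J(M(w'),N(w')).$$

*This holds even if $F^2=0$, $\mu_i(w)=w$, and $\mathcal W$ is a product of simplices.*

*Proof.* An instance of Label Cover is a bipartite graph with edge set $E$, together with a map $\pi_e$ from left labels to right labels for each edge $e=(a,b)$. An edge is satisfied if $\pi_e$ sends the label of $a$ to the label of $b$. By the PCP theorem and parallel repetition [5, 14], there is $\gamma$ such that, for each fixed $\varepsilon\le1/2$, the following two cases are NP-hard to distinguish for instances with $A\le\varepsilon^{-\gamma}$ left labels:

- some labeling satisfies all edges;
- no labeling satisfies more than $\varepsilon|E|$ edges.

We take $\varepsilon=1/(8\kappa^2)$, so that $\delta\le1/(8A)$.

The plant consists of one independent copy of Example 2.2 for each edge $e=(a,b)$ and each left label $\sigma$. This copy is read by one row of sensor $(a,\sigma)$, and steered by one column of actuator $(b,\pi_e(\sigma))$. The weights at each vertex form a probability vector. By (6),

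$$J(\kappa M(w),\kappa N(w))=A|E|-\sum_{e=(a,b)}\sum_\sigma f(\kappa w_{a,\sigma})\,f(\kappa w_{b,\pi_e(\sigma)}).$$

In the first case, a satisfying labeling gives a design of cost $(A-\frac14)|E|$, with no additional resources. In the second case, draw the labels independently according to $w$. Since $f(x)\le x$, the double sum is at most $\kappa^2$ times the expected number of satisfied edges. So every $w$ has $J(\kappa M(w),\kappa N(w))\ge(A-\frac18)|E|$. As $(1+\delta)(A-\frac14)<A-\frac18$, a design with the stated guarantee would distinguish the two cases. ∎

**Remark 4.4.** We do not know the best constant in Corollary 3.6(iii). By Example 2.2, the best possible order of $\theta_\kappa-1$ lies between $\kappa^{-2}$ and $\kappa^{-1/2}$.

## A Appendix: Proofs of the intermediate results

### A.1 Proof of Lemma 3.1

(i) The symbol of $(I+Z)^{-1}$ is rational and positive definite on the unit circle. By the spectral factorization theorem [8], it has a factor, in either order, of the form $\sum_{k\ge0}\Phi_k\sigma^k$. This factor has real coefficients, and is rational, analytic and invertible on the closed unit disc. Place $\Phi_k$ on the $k$-th block superdiagonal.

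We may multiply the factor by a constant orthogonal matrix, on the right for $\chi$ and on the left for $\chi'$. By an RQ or QR decomposition, this makes $\Phi_0$ upper triangular with positive diagonal. The resulting operator is outer. If $Z$ is time-invariant, we carry out the construction with $\tau=1$.

(ii) Let $d_i>0$ be the diagonal entries of $\psi$ over one period. The determinant of its symbol is analytic and has no zero on the closed disc. Jensen's formula gives $\operatorname{Tr}\log(\psi^T\psi)=\frac2\tau\sum_i\log d_i$. Since $\|\psi\|_2^2\le\operatorname{Tr}I$,

$$\|I-\psi\|_2^2\le2\operatorname{Tr}(I-\psi)=\frac2\tau\sum_i(1-d_i)\le-\frac2\tau\sum_i\log d_i .\qquad∎$$

### A.2 Proof of Proposition 3.2

For periodically correlated random sequences, we write $\langle a,b\rangle=\frac1\tau\sum_{t=1}^\tau\mathbb E\,a_t^Tb_t$, and $\|\cdot\|$ for the associated norm. A standard white noise $z$ satisfies $\|Az\|=\|A\|_2$. Put $c_0=\operatorname{trace}(L^TPL)$.

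By (3), all vectors $x,u,\tilde x,\tilde u$ satisfy

$$(Kx)^TK\tilde x+u^T\tilde u+(Fx+B_0u)^TP(F\tilde x+B_0\tilde u)=x^TP\tilde x+(u+Dx)^TW(\tilde u+D\tilde x).\tag{9}$$

To a sequence $\xi$ we attach the *test trajectory*, which is the bounded solution of

$$\tilde u_t=-D\tilde x_t+W^{-1/2}\xi_t,\qquad\check x_t=F\tilde x_t+B_0\tilde u_t,\qquad\tilde x_{t+1}=\check x_t+L\nu_{t+1}.$$

Let $c_1$ be the period average of $\mathbb E\,\check x_t^TPL\nu_{t+1}$. We apply (9) to two copies of $(\tilde x_t,\tilde u_t)$ and average. Since $\langle\tilde x,P\tilde x\rangle=\langle\check x,P\check x\rangle+2c_1+c_0$, we get

$$\|K\tilde x\|^2+\|\tilde u\|^2=c_0+2c_1+\|\xi\|^2.\tag{10}$$

Moreover $PF_c\tilde x=\mathcal D\xi+\eta$, where $\eta$ is the contribution of $\nu$. The sequence $\eta$ is stationary with covariance $Y$.

*Proof of (i).* By (4), $H_0e_t+v^0_t=V^{-1}\epsilon_t$. This sequence is white with covariance $V^{-1}\preceq I$, so $\|H_0\mathcal E\|_\infty\le2$.

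Next, (3) gives $B_0^TPF_c=D$. With $\xi=0$ we have $c_1=0$, and (10) yields $\operatorname{trace}(YN_0)=\|D\tilde x\|^2=\|\tilde u\|^2\le c_0$.

With $\nu=0$ and a deterministic square-summable $\xi$, summing (9) over time shows that $\tilde u$ has $\ell^2$ norm at most that of $\xi$. Since $B_0^T\mathcal D\xi=D\tilde x=W^{-1/2}\xi-\tilde u$ and $W\succeq I$, we get $\|B_0^T\mathcal D\|_\infty\le2$.

*Proof of (ii).* Fix a controller for the schedule, and enlarge $\tau$ to a common period. Let $(x,u)$ be the steady-state closed loop, driven by $\nu$ and $v$. Introduce a fictitious noise $v^0$, independent of both, and define $e=\mathcal Ez$ and $\epsilon$ by (4), where $z=(\nu,v^0)$. Let $\mathcal Y_t$ be the closed linear span of the coordinates of $\epsilon_r$ and $H(r)e_r+v_r$ for $r\le t$.

1. The sequence $\hat x=x-e$ satisfies
$$\hat x_{t+1}=F\hat x_t+B(t)u_t+\Gamma\epsilon_{t+1},\qquad y_t=H(t)\hat x_t+\big(H(t)e_t+v_t\big).$$
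So $(\hat x,u)$ is the response of the same exponentially stable loop to the disturbances $\Gamma\epsilon$ and $\mathcal He+v$. Hence the coordinates of $\hat x_t$ and $u_t$ lie in $\mathcal Y_t$.

2. We choose $\xi=\Psi R(z-\beta v)$, and claim that $\xi_t$ is orthogonal to $\mathcal Y_t$. The cross-covariance operator of $\xi$ with $\mathcal He+v=\beta^Tz+v$ is $\Psi R\beta-\Psi R\beta=0$. Since $\Psi$ is anticausal, $(\Psi Rz)_t$ is a linear function of $e_t,e_{t+1},\dots$, so it is uncorrelated with $\epsilon_r$ for $r\le t$. Finally, $v$ is independent of $\epsilon$. This proves the claim.

3. Put $\rho=W^{1/2}De=Rz$. We apply (9) to $(x_t,0)$ and $(\tilde x_t,\tilde u_t)$ and average. Using $\xi_t\perp\hat x_t$, we find
$$\langle Kx,K\tilde x\rangle+\langle Fx,P\check x\rangle=\langle x,P\tilde x\rangle+\langle\rho,\xi\rangle .$$
Shift time by one step in $\langle x,P\tilde x\rangle$. Since $\mathbb E\,x_{t+1}^TPL\nu_{t+1}=c_0$, this term equals $\langle Fx+\mathcal Bu,P\check x\rangle+c_1+c_0$. Furthermore $\check x=F_c\tilde x+B_0W^{-1/2}\xi$ and $\xi_t\perp u_t$. Therefore
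$$\langle Kx,K\tilde x\rangle=\langle u,\mathcal B^TPF_c\tilde x\rangle+c_0+c_1+\langle\rho,\xi\rangle.\tag{11}$$

4. We insert (10) and (11) into $\|Kx\|^2\ge2\langle Kx,K\tilde x\rangle-\|K\tilde x\|^2$. The terms in $c_1$ cancel. Completing the square in $u$ gives
$$\|Kx\|^2+\|u\|^2\ \ge\ c_0+2\langle\rho,\xi\rangle-\|\xi\|^2-\|\mathcal B^TPF_c\tilde x\|^2\ =\ J_0-\|\xi-\rho\|^2-\|\alpha\xi+\mathcal B^T\eta\|^2 .$$
The pair $(\xi-\rho,\alpha\xi)$ is the image of the white noise $(z,-v)$ under $\Delta(\Psi)$. Hence $\|\xi-\rho\|^2+\|\alpha\xi\|^2=\|\Delta(\Psi)\|_2^2$. Also $\|\mathcal B^T\eta\|^2=\operatorname{trace}(Y\bar N)$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ completes the proof. ∎

### A.3 Proof of Proposition 3.3

Let $h=RR^T$. For $1\le j\le m$, let $\phi_j$ be a time-invariant outer operator with

$$\phi_j^T\phi_j=(I+h^2/\lambda_j^4)^{-1},\qquad\text{and put}\qquad r_j=\operatorname{Tr}\log(I+h^2/\lambda_j^4).$$

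At the two ends, set $\phi_0=0$, $r_0=n$, $\phi_{m+1}=I$ and $r_{m+1}=0$. For $0\le j\le m$, let $\psi_j=\phi_j\phi_{j+1}^{-1}$.

1. The sequence $(r_j)$ is nonincreasing. At its start, this follows from $\log(1+x^2)\le x$, which gives $r_1\le\|R\|_2^2/\lambda_1^2=n/4$.

   The sequence $\phi_j^T\phi_j$ is nondecreasing, so each $\psi_j$ is a contraction. For $j\ge1$, $\psi_j$ is outer. By the multiplicativity of determinants, $-\operatorname{Tr}\log(\psi_j^T\psi_j)=r_j-r_{j+1}$. By Lemma 3.1(ii), and directly for $\phi_0=\psi_0=0$, we obtain
$$\|I-\phi_j\|_2^2\le r_j,\qquad\|I-\psi_j\|_2^2\le r_j,\qquad\|I-\phi_{j+1}\|_2^2\le r_j\qquad(0\le j\le m).$$
   Each of these three operators has operator norm at most 2.

2. We have $\|\phi_{j+1}R\|_\infty\le\lambda_{j+1}=2\lambda_j$. For $j<m$ this follows from $x/(1+x^2/\lambda^4)\le\lambda^2$. For $j=m$ it follows from the choice of $m$.

3. Define the anticausal operators
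$$a_j=\begin{pmatrix}I-\phi_j&I-\psi_j\end{pmatrix},\qquad g_j=\frac1{\lambda_j}\begin{pmatrix}I-\psi_j\\ I-\phi_{j+1}\end{pmatrix}\phi_{j+1}.$$
Points 1 and 2 give the four norm bounds on $a_j$ and $b_j=g_jR$. Now $(I-\psi_j)\phi_{j+1}=\phi_{j+1}-\phi_j$, and $\phi_{j+1}$ commutes with $I-\phi_{j+1}$. Hence
$$\lambda_ja_jg_j=(I-\phi_j)(\phi_{j+1}-\phi_j)+(\phi_{j+1}-\phi_j)(I-\phi_{j+1})=(I-\phi_j)^2-(I-\phi_{j+1})^2 .$$
The sum over $j$ telescopes to $I$, so $\sum_j\lambda_ja_jb_j=R$.

4. For $x\ge0$, the function $u\mapsto\log(1+x^2/u^2)$ is nonincreasing, and $\lambda_j^2=\frac43(\lambda_j^2-\lambda_{j-1}^2)$. Thus
$$\sum_{j\ge1}\lambda_j^2\log(1+x^2/\lambda_j^4)\le\frac43\int_0^\infty\log(1+x^2/u^2)\,du=\frac{4\pi}3x .$$
We apply this to the eigenvalues of the symbol of $h$ and integrate. Adding $\lambda_0^2r_0=\|R\|_2^2$ gives $\sum_j\lambda_j^2r_j\le(1+\frac{4\pi}3)\|R\|_2^2\le6\|R\|_2^2$. ∎
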